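# Which equilibrium does regret testing select?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how Germano and Lugosi's experimental regret testing divides its time among the Nash equilibria of a generic game. When tests are long, every equilibrium keeps a positive share. The share is proportional to the reciprocal of the absolute Jacobian determinant of the replicator field, times an explicit correction for players who do not mix. In every $2\times2$ coordination game the mixed equilibrium is played most often and the risk-dominant one least often. As experimentation becomes rarer, mixed equilibria disappear at explicit thresholds. In symmetric $2\times 2$ coordination games only the risk-*dominated* equilibrium finally survives. The results cover almost every two-player game with more than one equilibrium, and almost every $N$-player game in which no proper group of players can settle down regardless of the others.

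*Keywords* Regret testing; Equilibrium selection; Uncoupled dynamics; Risk dominance; Large deviations. *JEL Classification* C72, C73, D83.

## 1 Introduction

We compute the long-run frequency with which regret testing plays each Nash equilibrium of a game. The rule is due to Foster and Young [6]. Each player holds a mixed action for $T$ rounds and replaces it by a random one if its average regret reaches a tolerance $\rho$. Germano and Lugosi [7] let players also experiment with a small probability $\lambda$. The mixed action profile is then a Markov chain with a unique stationary distribution $\pi$, and their main tool is that $\pi$ concentrates near the set of Nash equilibria of a generic game.

Our question is how the mass of $\pi$ is shared within that set. The rule looks neutral: it samples uniformly, and it experiments at the same rate everywhere. It turns out to have sharp preferences, which can be the reverse of the familiar ones.

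The classical selection results are those of Kandori, Mailath and Rob [12] and Young [19], where rare mutations favor the risk-dominant equilibrium of Harsanyi and Selten [9]. Bergin and Lipman [3] show that state-dependent mutation rates can overturn this conclusion. Among uncoupled rules, that of Pradelski and Young [13] selects welfare-maximizing pure equilibria. The hypothesis testing rules of Yang and Wu [17] and Wang and Wu [16] select approximate equilibria, possibly mixed, that maximize the smallest transformed payoff. These three rules build the criterion into payoff-dependent revision probabilities, and their analysis identifies the stochastically stable states of a finite chain. Under regularized no-regret dynamics, mixed equilibria are never asymptotically stable (Flokas et al. [5]).

For regret testing and its relatives, the results we know concern convergence rather than selection [2, 6, 7]. The closest discussion is a paragraph in Talebi's survey [15, Section 5.3]. It asks which mixed equilibria are more likely and reports a simulation, in a non-generic game, in which the procedure did not appear to discriminate among them.

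More specifically, we let $\rho\to0$ and show that the answer depends on the size of $\log(1/\lambda)$. Theorem 1 gives the exact limit of $\pi$ when $\log(1/\lambda)$ is small compared with $T\rho^2$. It also gives the joint limit law of the search time and the first equilibrium found. Theorem 2 shows that on the scale $T\rho^2$ equilibria are eliminated in decreasing order of the sampling noise they generate. Theorem 3 treats the remaining competition among pure equilibria, which favors those where deviations cost least. Theorem 4 shows that our one structural assumption cannot be dropped.

Determinant weights are familiar from Laplace's method for Gibbs measures (Hwang [11]). Here no Gibbs form is available. The main step is to show that $\pi$ nevertheless has a density within constant factors of the normalized mean holding time, and to identify the factor near each equilibrium.

Section 2 contains the definitions and Section 3 the description of $\pi$. The main results are stated in Sections 4–6 and proved in Section 7.

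## 2 Preliminary definitions

We write $N\ge2$ both for the set of players and for their number. Player $i$ has a set $S_i$ of $K_i\ge2$ actions, a simplex $\Sigma_i$ of mixed actions, and payoffs $\gamma^i:S\to[0,1]$, where $S=\prod_iS_i$. Put $K=\sum_iK_i$. The space $\Sigma=\prod_i\Sigma_i$ has dimension $d=K-N$. Indices $J$ and $-J$ refer to a set of players and its complement. The uniform probability on any product of simplices is denoted by $\mu$, and is extended to the affine hull as a multiple of Lebesgue measure.

Let $X^i_k(s)=\gamma^i(k,s^{-i})-\gamma^i(s)$. Write $h^i_k(\sigma)$ and $v^i_k(\sigma)$ for its mean and standard deviation when $s$ is drawn from $\sigma$. Put $R^i=\max_kh^i_k$ and $\mathcal N_\rho=\{\sigma:\max_iR^i(\sigma)\le\rho\}$. The set of Nash equilibria is $\mathcal N=\mathcal N_0$, and its elements are denoted by $e$.

**Definition 1** ([7]) *Experimental regret testing with parameters $T\in\mathbb N$, $\rho>0$, $\lambda\in[0,1)$ is the following process, in which all randomizations are independent.*

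1. *The profile $\sigma_0$ is drawn from $\mu$.*
2. *In period $t$, the players play $T$ rounds according to $\sigma_t$. Player $i$ computes the averages $r^i_k$ of $X^i_k$ over these rounds. Its test fails if $\max_kr^i_k\ge\rho$.*
3. *A player redraws with probability one if its test fails, and with probability $\lambda$ otherwise. If $i$ redraws, $\sigma^i_{t+1}$ is uniform on $\Sigma_i$. If not, $\sigma^i_{t+1}=\sigma^i_t$.*

The case $\lambda=0$ is Foster and Young's rule as formulated in [7]. The game is fixed, and all limits are taken along a sequence of parameters with

$$\rho\to0,\qquad \frac{\lambda}{\rho^d}\to0,\qquad \frac{T\rho^2}{\log(1/\rho)}\to\infty,\qquad \sqrt{\frac{2\log(1/\lambda)}{T\rho^2}}\to\theta\in[0,\infty].\tag{1}$$

Inequalities are asserted far enough along the sequence. The positive constants $c,C$ do not depend on the parameters.

The replicator field is $b^i_k(\sigma)=\sigma^i_kh^i_k(\sigma)$. Since $\sum_kb^i_k=0$, its derivative $Db(e)$ maps the $d$-dimensional tangent space of $\Sigma$ to itself. On that space, put

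$$\Delta(e)=|\det Db(e)|.$$

**Definition 2** *A game is* generic *if the following conditions hold.*

- *(G1) $g_0:=\min_{i,\,k\ne l,\,s^{-i}}|\gamma^i(k,s^{-i})-\gamma^i(l,s^{-i})|>0$.*
- *(G2) $\Delta(e)>0$ for every $e\in\mathcal N$.*
- *(G3) For every $\emptyset\ne J\subsetneq N$ and every non-pure $\sigma^J$, there is an $s^{-J}$ such that some $i\in J$ is not indifferent among the actions in the support of $\sigma^i$ at $(\sigma^J,s^{-J})$.*

*An* enclave *is a pure profile $s^J$, with $\emptyset\neq J\subsetneq N$, such that every $i\in J$ plays a best reply at $(s^J,s^{-J})$ for every $s^{-J}$.*

This notion of genericity differs from the one in [7], and our proofs do not use the lemmas of that paper.

With two players an enclave is a dominant action, and a generic game that has one has a unique equilibrium. Enclaves are also rare in large games. If each player has $k$ actions and the payoffs are independent and uniform, the expected number of enclaves is $\sum_{j=1}^{N-1}\binom Njk^{-j(k^{N-j}-1)}$. This tends to zero as $k$ or $N$ grows.

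## 3 Properties of the stationary distribution

**Lemma 1** *Almost every game is generic.*

From now on the game is generic. Then $\mathcal N$ is finite. If $e^i_k=0$, the *deviation loss* $g^i_k=-h^i_k(e)$ is positive, since otherwise the $(i,k)$ coordinate of $Db(e)$ would vanish identically.

Near an equilibrium, $\mathcal N_\rho$ is asymptotically a small affine copy of $\Sigma$ itself. To state this, define

$$\sigma_e(\xi)=e+\rho\,Db(e)^{-1}(e-\xi).$$

Its domain $\Xi_e$ consists of the $\xi$ in the affine hull of $\Sigma$ such that $\|\xi\|\le C_0$, and $\xi^i_k\ge0$ whenever $e^i_k=0$. The constant $C_0$ is large, so $\Sigma\subset\Xi_e$.

**Lemma 2** *The sets $B_e=\sigma_e(\Xi_e)$ are disjoint subsets of $\Sigma$ that cover $\mathcal N_{2\rho}$. The map $\sigma_e$ multiplies $\mu$ by $\rho^d/\Delta(e)$. Uniformly in $\xi\in\Xi_e$, the profile $\sigma=\sigma_e(\xi)$ satisfies*

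$$h^i_k(\sigma)=\rho\Big(1-\frac{\xi^i_k}{e^i_k}\Big)+O(\rho^2)\ \text{ if }e^i_k>0,\qquad \sigma^i_k=\rho\,\frac{\xi^i_k}{g^i_k}\ \text{ if }e^i_k=0.\tag{2}$$

*In particular, $\mu(\mathcal N_\rho)\sim\rho^d\sum_e1/\Delta(e)$.*

Next we remove the periods in which nothing changes. Let $q(\sigma)$ be the probability that somebody redraws after a period spent at $\sigma$. The *jump chain* $Z_0,Z_1,\dots$ is built from independent uniform profiles $Y_0,Y_1,\dots$ as follows. Given the past, $U_m$ has the law of the set of redrawing players at $Z_{m-1}$, conditioned to be nonempty. (If $q(Z_{m-1})=0$, put $U_m=N$.) Then $Z^i_m=Y^i_m$ for $i\in U_m$, and $Z^i_m=Z^i_{m-1}$ otherwise. Unless stated otherwise, $Z_0=Y_0$.

The process starts afresh at $\zeta=\min\{m\ge1:U_m=N\}$, so it splits into independent, identically distributed *cycles*. Let

$$\nu(B)=\sum_{m\ge0}\mathbb P\{Z_m\in B,\ \zeta>m\}.$$

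The expected number of periods that a cycle spends in $B$ is $\int_Bd\nu/q$. Suppose that $\inf q>0$ and that $\zeta$ has bounded mean over all starting points, as is the case when $\lambda>0$. By the cycle formula for regenerative processes [1, Chapters VI–VII], the unique stationary distribution is

$$\pi(d\sigma)\ \propto\ \nu(d\sigma)/q(\sigma).\tag{3}$$

It also gives the almost sure long-run frequencies of $\sigma_t$.

Let $\mathcal E$ be the set of $\sigma$ for which some enclave $s^J$ has $\sigma^i_{s^i}\ge1-4\rho/g_0$ for all $i\in J$. It is empty if there is no enclave.

**Lemma 3** *There is a $c>0$ such that $\mathbb P\{\zeta\le2N\mid Z_0=\sigma\}\ge c$ for all $\sigma\notin\mathcal E$.*

The idea of enlarging the set of moving players until it contains everyone comes from [7, Lemma 3]. It also underlies the satisficing paths of Yongacoglu et al. [18].

A player who draws an almost pure action may keep it for several periods while the others search. The following factor accounts for this. Fix $e\in\mathcal N$, and call $J$ *admissible* if $\emptyset\ne J\subsetneq N$ and $e^J$ is pure. We identify a pure $e^i$ with the action it plays. For $\xi\in\Sigma$, let $p_J(\xi)$ be the $\mu$-measure of the set of $\tau\in\Sigma_{-J}$ such that, for all $i\in J$,

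$$e^i\text{ is a best reply at }(e^J,\tau)\quad\text{and}\quad\sum_{k\ne e^i}\xi^i_k\,\frac{h^i_k(e^J,\tau)}{h^i_k(e)}<1.\tag{4}$$

If there is no enclave, then $\sup_\xi p_J(\xi)<1$, and we define

$$A_e(\xi)=\sum_{\mathcal C}\ \prod_{J\in\mathcal C}\frac{p_J(\xi)}{1-p_J(\xi)},\qquad A(e)=\int_\Sigma A_e\,d\mu .\tag{5}$$

Here $\mathcal C$ ranges over the families of admissible sets that are totally ordered by inclusion. The empty family contributes $1$. Thus $A(e)\geq 1$, with equality if every player mixes at $e$.

**Proposition 1** *Suppose there is no enclave. Then $\nu(\Sigma)\to1$, and $\nu$ has a density $f$ with respect to $\mu$ such that $1\le f\le C$. For every $e\in\mathcal N$ and almost every $\xi\in\Sigma$,*

$$f(\sigma_e(\xi))\to A_e(\xi).$$

## 4 Selection in generic games

Put

$$w(e)=\frac{A(e)}{|\det Db(e)|},\qquad W=\sum_{e\in\mathcal N}w(e),\qquad\pi^*=\frac1W\sum_{e\in\mathcal N}w(e)\,\delta_e .$$

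**Theorem 1** *Consider a generic game without enclaves.*

*(a) Let $M$ be the first period with $\sigma_M\in\mathcal N_\rho$. For every $\theta$, the pair $(\rho^dM,\sigma_M)$ converges in distribution to a pair of independent variables. The first is exponential with rate $W$, and the second has law $\pi^*$.*

*(b) If $\theta=0$, then $\pi$ converges weakly to $\pi^*$.*

The parameter sequence used for annealing in [7, Section 4] satisfies (1) with $\theta=0$. We do not study the localization step that is added there.

Consider a $2\times2$ coordination game with strict equilibria $e',e''$ and mixed equilibrium $e^\circ$. Let $\alpha_i$ and $\beta_i$ be the deviation losses of player $i$ at $e'$ and $e''$. The normalized Nash products are

$$\alpha=\frac{\alpha_1\alpha_2}{(\alpha_1+\beta_1)(\alpha_2+\beta_2)},\qquad\beta=\frac{\beta_1\beta_2}{(\alpha_1+\beta_1)(\alpha_2+\beta_2)},$$

and $e'$ is risk-dominant when $\alpha>\beta$.

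**Corollary 1** *In a $2\times2$ coordination game,*

$$\pi^*(e'):\pi^*(e''):\pi^*(e^\circ)\ =\ (1-\alpha):(1-\beta):1 .$$

For example, suppose both players receive $0.9$ at $e'$, $0.1$ at $e''$, and $0$ otherwise. The efficient and risk-dominant equilibrium is played $8.7\%$ of the time, the inferior pure one $45.4\%$, and the mixed one $45.9\%$.

**Remark.** (STABILITY). The weights ignore the sign of the determinant, so unstable equilibria are not penalized. They reward weak incentives, which make an equilibrium a larger target.

**Remark.** (RATES OF CONVERGENCE). The bound in [7] on the search time is polynomial in the inverse accuracy, with an unspecified exponent that depends on the game. Part (a) identifies the exponent, in periods, as $\sum_i(K_i-1)$. It also gives the constant and the limit law.

**Remark.** (UNKNOWN GAMES). For $\lambda>0$, the proof of Theorem 1 needs only that $\sup_\sigma\mathbb P\{|r^i_k-h^i_k(\sigma)|\ge\eta\rho\}=o(\lambda)$ for each $\eta>0$. The same weights therefore arise with the payoff-based regret estimates of [7, Section 6], provided $T$ grows fast enough.

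## 5 Rare experimentation

When $\theta>0$, false alarms of the test compete with experimentation in ending a stay at an equilibrium. Define the *volatilities*

$$V^i(e)=\sum_ke^i_k\,v^i_k(e),\qquad V(e)=\max_iV^i(e),\qquad V_*=\min_{e\in\mathcal N}V(e).$$

By (G1), $X^i_k$ vanishes exactly when $s^i=k$. Hence, for $e^i_k>0$, we have $v^i_k(e)>0$ if and only if $i$ mixes. In particular, $V(e)=0$ exactly when $e$ is pure.

We put $1/0=\infty$. We say that $\pi$ *concentrates* on a set if all its weak limit points are supported there.

**Theorem 2** *Consider a generic game without enclaves.*

*(a) If $\theta<1/V_*$, then $\pi$ converges weakly to the distribution on $\mathcal N$ with weights proportional to*

$$w(e)\prod_{i\in N}\big(1-\theta V^i(e)\big)_+^{K_i-1}.$$

*(b) If there is no pure equilibrium and $\theta\ge1/V_*$, then $\pi$ concentrates on $\{e:V(e)=V_*\}$. This includes $\lambda=0$, for which $\pi$ still exists and is unique.*

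It remains to treat $\theta=\infty$ in games with a pure equilibrium. Pure equilibria are absorbing when $\lambda=0$, so we assume $\lambda>0$. Put $L=\log(1/\lambda)/(T\rho)$. Passing to a subsequence, assume that

$$L\to\kappa\in[0,\infty],\qquad\log(1/\rho)/L\to\omega\in[0,\infty].$$

For a pure equilibrium $e$ and $\xi\in\Sigma$, let

$$I_e(\xi)=\min_i\ \sup_{x\ge0}\Big\{x-\sum_{k\ne e^i}\xi^i_k\,\frac{\exp(xg^i_k)-1}{g^i_k}\Big\}.$$

For $s\ne e$, let $D(s)=\{j:s^j\ne e^j\}$ and $\ell(s)=\max_iX^i_{e^i}(s)$. Let $G_\omega(e)$ be the minimum of $\sum_i\sum_{k\ne e^i}z^i_k$ subject to

$$\sum_{j\in D(s)}z^j_{s^j}+\omega\,(|D(s)|-1)\ \ge\ \ell(s)\qquad\text{for all }s\ne e,\tag{6}$$

with the convention $\infty\cdot0=0$. The constraints with $|D(s)|=1$ read $z^i_k\ge g^i_k$. For $\omega\ge1$ they imply the others, and $G_\omega(e)$ is the total deviation loss $\sum_{i,k}g^i_k=-\operatorname{tr}Db(e)$. The customary order of limits, in which $\lambda\to0$ first, corresponds to $\kappa=\infty$ and $\omega=0$.

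**Theorem 3** *Consider a generic game without enclaves that has a pure equilibrium. Let $\lambda>0$ and $\theta=\infty$.*

*(a) If $\kappa<\infty$, then $\pi$ converges weakly to the distribution on the pure equilibria with weights proportional to the positive numbers*

$$\frac1{\Delta(e)}\int_\Sigma A_e\,\mathbb I_{\{I_e>\kappa\}}\,d\mu .$$

*(b) If $\kappa=\infty$, then $\pi$ concentrates on the pure equilibria that minimize $G_\omega$.*

**Corollary 2** *In a $2\times2$ coordination game with $\alpha_1+\alpha_2>\beta_1+\beta_2$, if $\lambda>0$ and $L\to\infty$, then $\pi$ converges weakly to $\delta_{e''}$. In a symmetric game, this is the risk-dominated equilibrium.*

For $\lambda>0$, every sequence satisfying (1) has a subsequence covered by Theorem 2 or Theorem 3. We do not resolve ties between minimizers in their parts (b).

## 6 Games with enclaves

An enclave is found before a full equilibrium is, and the other players cannot dislodge it.

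**Theorem 4** *If a generic game has an enclave and $\theta=0$, then $\pi(\mathcal E)\to1$. Hence every equilibrium in which no enclave is played, and in particular every completely mixed equilibrium, has limiting weight zero.*

For an example, let two players play a coordination game and two others play matching pennies, and perturb all payoffs slightly. The resulting game has both enclaves and a completely mixed equilibrium, so the full support in Theorem 1(b) fails. We do not compute the weights of the surviving equilibria in such games.

## 7 Proofs

Since $|X^i_k|\le1$, Hoeffding's inequality [10] gives

$$\mathbb P\{|r^i_k-h^i_k(\sigma)|\ge\eta\}\le2\exp(-T\eta^2/2).\tag{7}$$

Fix $\eta>0$. Uniformly in $\sigma$, a player with $R^i\ge(1+\eta)\rho$ redraws with probability tending to one. This remains true in the jump chain, since conditioning on $U_m\neq\emptyset$ only increases that probability. A player with $R^i\le(1-\eta)\rho$ redraws with unconditional probability tending to zero.

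A nonzero polynomial vanishes only on a null set. So for fixed $J\subsetneq N$ and $\sigma^J$, conditions (G3) and (G1) give the following for almost every $\tau\in\Sigma_{-J}$.

- (P1) If $\sigma^J$ is not pure, then $R^i(\sigma^J,\tau)>0$ for some $i\in J$.
- (P2) If $\sigma^J$ is pure or $J=\emptyset$, then no player has two actions with equal payoffs at $(\sigma^J,\tau)$. Since $\tau$ is completely mixed, $R^i(\sigma^J,\tau)>0$ for all $i\notin J$.

Call $\tau$ *composite* if each $\tau^i$ is one of the uniform draws $Y^i_m$. Each fixed choice of indices gives a uniformly distributed profile. Hence (P1) and (P2) hold almost surely for all composite $\tau$ at once.

**Proof of Lemma 1.** Condition (G1) fails on finitely many hyperplanes. Condition (G2) says that all equilibria are regular, which holds for almost every game (Harsanyi [8]; see Ritzberger [14] for the formulation in terms of $b$).

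For (G3), fix $J$ and supports $S_i'$, $i\in J$, with $m=\sum_{i\in J}(|S'_i|-1)\ge1$. Fix also $k_i\in S'_i$. For a given $\sigma^J$ with these supports, failure of (G3) means that

$$\gamma^i(k,\sigma^{J\setminus i},s^{-J})=\gamma^i(k_i,\sigma^{J\setminus i},s^{-J})\qquad\text{for all } i\in J,\ k\in S_i'\setminus\{k_i\},\ s^{-J}.$$

These are $m|S_{-J}|\ge2m$ linear equations in $\gamma$. They are independent, because the payoffs on each left side occur in no other equation. The profile $\sigma^J$ ranges over a set of dimension $m$. So the semi-algebraic set of solutions $(\gamma,\sigma^J)$ has dimension at most $N|S|-m$, and its projection to the space of games is null. □

**Proof of Lemma 2.** On $\mathcal N_{2\rho}$ we have $b^i_k\le2\rho\sigma^i_k$ and $\sum_kb^i_k=0$, so $\|b\|\le C\rho$. By compactness, $\mathcal N_{2\rho}$ shrinks to $\mathcal N$. By (G2), $\|b(\sigma)\|\ge c\|\sigma-e\|$ near $e$. Hence each point of $\mathcal N_{2\rho}$ lies within $C\rho$ of an equilibrium.

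For a tangent vector $y$, the $(i,k)$ coordinate of $Db(e)y$ is $e^i_k\,Dh^i_k(e)y$ if $e^i_k>0$, and is $-g^i_ky^i_k$ otherwise. Substituting $Db(e)y=e-\xi$ gives (2). By the second formula in (2), the sign constraints in $\Xi_e$ are exactly those that keep $\sigma_e(\xi)$ in $\Sigma$. The covering follows for large $C_0$, and the Jacobian of $\sigma_e$ is immediate.

Finally, by (2), the indicator of $\{\sigma_e(\xi)\in\mathcal N_\rho\}$ converges almost everywhere on $\Xi_e$ to that of $\{\xi\in\Sigma\}$. This gives the volume. □

**Proof of Lemma 3.** Suppose not. Then along a subsequence there are starting points outside $\mathcal E$ from which $\mathbb P\{\zeta\le2N\}\to0$. By compactness we may assume that they converge to some $\sigma$, and that the law of $(U_m,Y_m)_{1\le m\le2N}$ converges weakly. Under the limit law, define $Z_m$ by the same recursion, starting from $Z_0=\sigma$. The following hold for $1\le m\le2N$.

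(i) Almost surely $U_m\ne\emptyset,N$. Moreover, $Y_m$ is uniform and independent of $(U_1,\dots,U_m,Y_1,\dots,Y_{m-1})$.

(ii) Almost surely, $R^i(Z_{m-1})>0$ implies $i\in U_m$. Indeed, for each $\delta>0$ the event $\{R^i(Z_{m-1})>\delta,\ i\notin U_m\}$ is open in $(Z_0,U,Y)$, and its probability tends to zero by (7).

(iii) If $\sigma^J$ is an enclave $s^J$, then $U_1$ meets $J$ almost surely. Indeed, at each starting point some $i\in J$ puts mass greater than $4\rho/g_0$ on actions other than $s^i$. Eventually each of these actions loses at least $g_0/2$ against $s^i$. So $R^i\ge2\rho$, and (7) applies.

Let $F_m=U_1\cup\dots\cup U_m$. Suppose that $\mathbb P\{F_m=F\}>0$, where $F\ne N$ and $m\le2N-3$. We claim that $\mathbb P\{F_{m+2}\supsetneq F\}>0$. Put $J=N\setminus F$. On $\{F_m=F\}$ we have $Z_m=(\sigma^J,\tau)$ with $\tau$ composite.

If $\sigma^J$ is not pure, then (P1) and (ii) show that $U_{m+1}$ meets $J$. If $\sigma^J$ is pure, then (P2) and (ii) give $U_{m+1}\supset F$. In that case either $U_{m+1}$ meets $J$, or $Z_{m+1}=(\sigma^J,Y^F_{m+1})$. By (iii), $\sigma^J$ is not an enclave. So some member of $J$ has positive regret for a nonempty open set of values of $Y^F_{m+1}$. The claim now follows from (i) and (ii).

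Since $F_1\ne\emptyset$, applying the claim at most $N-1$ times gives $\mathbb P\{F_{2N-1}=N\}>0$. On that event $Z_{2N-1}$ is composite, so $U_{2N}=N$ by (P2) and (ii). This contradicts (i). □

**Proof of Proposition 1.** By Lemma 3, $\zeta$ has uniformly geometric tails. By (P2) and (7), $\mathbb P\{\zeta=1\}\to1$. Hence $\nu(\Sigma)=\mathbb E\zeta\to1$.

*The density.* For $n\in\{0,\dots,m\}^N$, let $\Omega_{m,n}$ be the event that $\zeta>m$ and that, up to step $m$, the last draw used by each player $i$ is $Y^i_{n_i}$. On this event $Z_m=(Y^i_{n_i})_i$, and the right side is unconditionally uniform. Let $\mathbb P_{n,\sigma}$ be the law of the construction in which each $Y^i_{n_i}$ is frozen at the value $\sigma^i$. By Fubini's theorem, $\nu$ has density

$$f(\sigma)=1+\sum_{m\ge1}\sum_n\mathbb P_{n,\sigma}(\Omega_{m,n}).\tag{8}$$

Divide the steps into consecutive blocks of length $2N$. At most $N$ blocks contain a frozen draw. In every other block, the process evolves as the jump chain from its current state. Lemma 3 therefore gives

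$$\mathbb P_{n,\sigma}(\Omega_{m,n})\le(1-c)^{\lfloor m/(2N)\rfloor-N}.$$

There are $(m+1)^N$ choices of $n$. So $1\le f\le C$, and we may pass to the limit in (8) term by term.

*The limit.* Fix $m\ge1$, $n$ and $\xi$, and let $\sigma=\sigma_e(\xi)$. For $1\le l\le m$ put $J_l=\{i:n_i<l\}$, so that $J_1\subset\dots\subset J_m$. On $\Omega_{m,n}$ we have $U_m=N\setminus J_m$, so we may assume $\emptyset\ne J_m\ne N$. On the same event, $U_l\cap J_l=\emptyset$ and $Z_{l-1}=(\sigma^{J_l},\tau)$, where $\tau$ is composed of unfrozen draws.

Since $\sigma\to e$, a regret that is positive at $(e^{J_l},\tau)$ stays bounded away from zero at $(\sigma^{J_l},\tau)$. If $e^{J_m}$ is not pure, then (P1) and (7), applied at step $m$, give $\mathbb P_{n,\sigma}(\Omega_{m,n})\to0$.

Suppose that $e^{J_m}$ is pure. By (P2) and (7), up to an event of vanishing probability, $\Omega_{m,n}$ forces

$$U_l=N\setminus J_l\qquad(1\le l\le m).\tag{9}$$

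If $J_1=\emptyset$, this contradicts $\zeta>m$, and the term tends to zero. If $J_1\ne\emptyset$, then all the $J_l$ are admissible, and conversely (9) implies $\Omega_{m,n}$. When the equalities in (9) hold before step $l$, we have $Z_{l-1}=(\sigma^{J_l},Y^{-J_l}_{l-1})$. So (9) has probability

$$\prod_{l=1}^m\int\mathbb P\{U_1=N\setminus J_l\mid Z_0=(\sigma^{J_l},\tau)\}\,\mu(d\tau).$$

Consider the factor with $J_l=J$. For almost every $\tau$, all players outside $J$ redraw with probability tending to one. In particular $q\to1$, and the conditioning in the jump chain is immaterial.

Let $i\in J$. If $e^i$ is not a best reply at $(e^J,\tau)$, then $i$ redraws with probability tending to one. Otherwise $e^i$ is the unique best reply, by (P2). Then by (2), $R^i(\sigma^J,\tau)/\rho$ converges to the sum in (4). That sum equals $1$ only on a null set of pairs $(\xi,\tau)$. By (7), the factor tends to $p_J(\xi)$ for almost every $\xi$.

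The remaining pairs $(m,n)$ correspond bijectively to the weakly increasing sequences $J_1\subset\dots\subset J_m$ of admissible sets. Summing $\prod_lp_{J_l}$ over the number of repetitions of each set gives (5). □

**Proof of Theorem 1(a).** Add to $\Omega_{m,n}$ the requirement that $Z_0,\dots,Z_{m-1}\notin\mathcal N_\rho$. By (P2), the probability that (9) holds and this requirement fails tends to zero. The modified density is therefore also bounded, with the same limit $A_e$. By Lemma 2, a cycle meets $\mathcal N_\rho$, and does so first in $B_e$, with probability $\rho^d(w(e)+o(1))$.

Let $H$ be the index of the first cycle that meets $\mathcal N_\rho$. The cycles are independent and identically distributed, so $H$ is geometric and independent of $\sigma_M$. Thus $(\rho^dH,\sigma_M)$ has the asserted limit. It remains to show that $\rho^d(M-H)\to0$ in probability.

Fix $x>0$ and $\eta\in(0,1)$, and consider the first $\lceil x\rho^{-d}\rceil$ cycles. By Lemma 2 and the bound $f\le C$, they visit $\mathcal N_{(1+\eta)\rho}\setminus\mathcal N_\rho$ with probability at most $Cx\eta+o(1)$. The expected number of periods of a cycle, other than its first, spent outside $\mathcal N_{(1+\eta)\rho}$ is

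$$\int_{\Sigma\setminus\mathcal N_{(1+\eta)\rho}}(f/q-1)\,d\mu .$$

This tends to zero, because $q\to1$ uniformly on that set and $\int(f-1)\,d\mu\to0$. By Markov's inequality, for every $\delta>0$,

$$\limsup\mathbb P\{\rho^d|M-H|>\delta\}\le\exp(-Wx)+Cx\eta .$$

Let $\eta\to0$ and then $x\to\infty$. □

The remaining results need estimates of the probability $a(\sigma)$ that some test fails at $\sigma$. Define

$$\Phi_e(\xi)=\min\Big\{\frac{(\xi^i_k)_+}{e^i_k\,v^i_k(e)}:\ i\text{ mixes at }e,\ e^i_k>0\Big\},$$

with $\Phi_e=\infty$ if $e$ is pure. For $\xi\in\Xi_e$, the coordinates of $\xi^i$ on the support of $e^i$ sum to at most one. Applying this to a player with $V^i(e)=V(e)$ gives $\Phi_e\le1/V(e)$.

**Lemma 4** *Let $\xi'\to\xi$ in $\Xi_e$ along the parameter sequence, and write $a=a(\sigma_e(\xi'))$.*

*(a) If $\xi\notin\Sigma$, then $a\to1$.*

*(b) $\liminf(\log a)/(T\rho^2)\ge-\Phi_e(\xi)^2/2$. If all coordinates of $\xi$ are positive, the limit exists and equals this bound.*

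*(c) If $e$ is pure and all coordinates of $\xi$ are positive, then $(\log a)/(T\rho)\to-I_e(\xi)$.*

**Proof.** Part (a) follows from (2) and (7).

For the other parts, note that $a$ is within a factor $K$ of $\max_{i,k}\mathbb P\{r^i_k/\rho\ge1\}$. If $e^i_k=0$, then $h^i_k\to-g^i_k$, so this probability is at most $\exp(-cT)$. That is negligible on both scales.

For $e^i_k>0$ we use the Gärtner–Ellis theorem [4, Theorem 2.3.6] in the following form. Suppose that $B\to\infty$ and $B^{-1}\log\mathbb E\exp(xBQ)\to\psi(x)$ for real random variables $Q$, where $\psi$ is finite and differentiable on $\mathbb R$. Then the limit points of $B^{-1}\log\mathbb P\{Q\ge1\}$ lie between $-\inf_{y>1}\psi^*(y)$ and $-\inf_{y\ge1}\psi^*(y)$, where $\psi^*$ is the Legendre transform. We take $Q=r^i_k/\rho$.

For (b), take $B=T\rho^2$. By (2) and Taylor's formula,

$$\rho^{-2}\log\mathbb E\exp(x\rho X^i_k)\to x\,(1-\xi^i_k/e^i_k)+x^2v^i_k(e)^2/2 .$$

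If $i$ mixes, both infima equal $(\xi^i_k)_+^2/\big(2(e^i_kv^i_k(e))^2\big)$. If $i$ does not mix and $\xi^i_k>0$, both are infinite.

For (c), take $B=T\rho$. Player $i$ alone deviates to $k$ with probability $\rho\xi^i_k/g^i_k+o(\rho)$. Joint deviations have probability $O(\rho^2)$. So

$$\rho^{-1}\log\mathbb E\exp(xX^i_{e^i})\to\psi(x)=\sum_{k\ne e^i}\xi^i_k\,\frac{\exp(xg^i_k)-1}{g^i_k}.$$

Here $\psi'(0)<1$, and $\psi^*$ is finite and continuous on $(0,\infty)$. Both infima therefore equal $\sup_{x\ge0}(x-\psi(x))$. □

By (b) and the compactness of $\Xi_e$, every non-pure equilibrium satisfies

$$\inf_{B_e}a\ \ge\ \exp\Big(-T\rho^2\Big(\frac1{2V(e)^2}+o(1)\Big)\Big).\tag{10}$$

**Proof of Theorems 1(b), 2(a) and 3(a).** In these cases $\lambda>0$. Put $\bar\lambda=1-(1-\lambda)^N\in[\lambda,N\lambda]$ and $u=\bar\lambda/q$. Since

$$\max(\bar\lambda,a)\le q\le\bar\lambda+a,$$

we have $u\le1$. Moreover, $u\to1$ if $a/\lambda\to0$, and $u\to0$ if $a/\lambda\to\infty$.

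By (3), $\pi$ is proportional to $fu\,d\mu$. Outside $\bigcup_eB_e$ we have $q\ge1/2$, so that region has $fu\,d\mu$-mass $O(\lambda)=o(\rho^d)$. The set $B_e$ shrinks to $e$ and has mass

$$Q_e=\frac{\rho^d}{\Delta(e)}\int_{\Xi_e}(fu)(\sigma_e(\xi))\,\mu(d\xi).\tag{11}$$

Suppose $\theta<\infty$. By Lemma 4, $u(\sigma_e(\xi))$ converges almost everywhere to the indicator of

$$\{\xi\in\Sigma:\ \xi^i_k>\theta\,e^i_kv^i_k(e)\text{ for all }i,k\}.\tag{12}$$

This set is a product of simplices, and its $i$th factor has measure $(1-\theta V^i(e))_+^{K_i-1}$. Up to a null set, it restricts only the players who mix, whereas $A_e$ depends only on the others. Proposition 1 and dominated convergence give

$$\rho^{-d}Q_e\to w(e)\prod_i(1-\theta V^i(e))_+^{K_i-1}.$$

If $\theta<1/V_*$, at least one of these limits is positive. This proves Theorems 2(a) and 1(b).

Suppose $\theta=\infty$ and $\kappa<\infty$. For non-pure $e$, (10) gives $u\to0$ uniformly on $B_e$. For pure $e$, the function $I_e$ is positive in the interior of $\Sigma$. Each supremum in its definition is strictly decreasing there in each of its variables $\xi^i_k$, so $\{I_e=\kappa\}$ is null. By Lemma 4, $u(\sigma_e(\xi))$ converges almost everywhere to the indicator of $\{\xi\in\Sigma:I_e(\xi)>\kappa\}$. This set has positive measure, since $I_e(\xi)\to\infty$ as $\xi\to e$. Theorem 3(a) follows from (11). □

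**Proof of Theorem 2(b).** By (10), $\inf q>0$ even when $\lambda=0$. Together with Lemma 3, this shows that (3) applies. Also by (10),

$$\int_{B_e}\frac fq\,d\mu\le\exp\Big(T\rho^2\Big(\frac1{2V(e)^2}+o(1)\Big)\Big),$$

while the integral outside $\bigcup_eB_e$ is bounded.

Let $V(e_*)=V_*$. Choose $\theta'\in(0,1/V_*)$ larger than $1/V(e)$ for every $e$ with $V(e)>V_*$. The set (12), formed with $e_*$ and $\theta'$, has positive measure. At each of its points, eventually $q\le N\lambda+a\le\exp(-T\rho^2\theta'^2/2)$, by Lemma 4 and because $\theta>\theta'$. Fatou's lemma gives

$$\int_{B_{e_*}}\frac fq\,d\mu\ge c\rho^d\exp(T\rho^2\theta'^2/2).$$

Since $\log(1/\rho)=o(T\rho^2)$, this dominates the mass outside the sets $B_e$ with $V(e)=V_*$. □

**Proof of Theorem 3(b).** We keep the notation $u$ and $Q_e$. Both $L$ and $\log(1/\rho)$ are $o(\log(1/\lambda))$. So every fixed positive power of $\lambda$ is $o(\rho^d\exp(-CL))$ for every $C$. We call such quantities negligible.

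The mass outside $\bigcup_eB_e$ is negligible. So is $Q_e$ for non-pure $e$, because (10) gives $u\le\sqrt\lambda$ on $B_e$. It therefore suffices to prove, for pure $e$, that

$$L^{-1}\log(Q_e/\rho^d)\to-G_\omega(e).\tag{13}$$

Write $G=G_\omega(e)$ and fix $\eta\in(0,1)$. Constants may now depend on $\eta$. Parametrize $B_e$, up to a null set, by $\sigma^i_k=\rho\exp(-Lz^i_k)$ for $k\ne e^i$. Since $\sigma^i_k\le C\rho$, we have $z^i_k\ge-o(1)$ uniformly. The probability $P(s)$ of a pure profile $s\ne e$ satisfies

$$\frac12\le\frac{P(s)}{\rho\exp(-L\varphi_s)}\le1,\qquad \varphi_s=\sum_{j\in D(s)}z^j_{s^j}+\frac{\log(1/\rho)}L\,(|D(s)|-1).$$

*Lower bound.* Let $z^*$ be optimal in (6). Consider the region where $z\ge z^*+2\eta$ coordinatewise. It lies in $B_e$ and has measure at least $c\rho^d\exp(-L(G+2d\eta))$.

In this region $\varphi_s\ge\ell(s)+\eta\ge(1+\eta)\ell(s)$ for all $s\neq e$. Hence $\mathbb E\exp((1+\eta)LX^i_{e^i})\le1+|S|\rho$, and Markov's inequality gives

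$$\mathbb P\{r^i_{e^i}\ge\rho\}\le\exp\big(-T\rho((1+\eta)L-|S|)\big)\le\lambda .$$

For $k\ne e^i$ we have $X^i_k(e)\le-g_0$. So $r^i_k\ge\rho$ requires at least $g_0T/2$ rounds with $s\ne e$. All coordinates of $z$ are at least $g_0$, so each round has $s\neq e$ with probability at most $\exp(-Lg_0)$. Thus

$$\mathbb P\{r^i_k\ge\rho\}\le2^T\exp(-Lg_0^2T/2)\le\lambda.$$

It follows that $a\le K\lambda$ and $u\ge1/(K+1)$ throughout the region. Therefore $Q_e\ge c\rho^d\exp(-L(G+2d\eta))$.

*Upper bound.* Suppose first that $z$ violates the constraint (6) for some $s$ by more than $\eta$. Then $\ell(s)\ge\eta/2$ and $\varphi_s\le\ell(s)-\eta/2$. Put $m=\lceil T\rho/\ell(s)\rceil$, which is at most $T$. If $s$ occurs in $m$ rounds and $e$ in all the others, some test fails. Using $\binom Tm\ge(T/m)^m$ and $P(e)\ge1-C\rho$, we get

$$\log a\ \ge\ m\log\frac{TP(s)}m-CT\rho\ \ge\ -(1-\eta/2)LT\rho-L-CT\rho .$$

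Since $L\to\infty$ and $T\rho\to\infty$, this gives $a\ge\lambda^{1-\eta/4}$. So $u\le N\lambda^{\eta/4}$, and these $z$ contribute negligibly.

For every other $z$, adding $\eta$ to all coordinates gives a feasible point of (6). Hence the variables $y^i_k=\sigma^i_k/\rho\in[0,C]$ satisfy $\prod y^i_k\le\exp(-L(G-d\eta))$. The function $\prod(y^i_k)^{-(1-\eta)}$ is integrable on $[0,C]^d$. By Markov's inequality, these profiles have measure at most

$$C\rho^d\exp\big(-(1-\eta)L(G-d\eta)\big).$$

Since $fu\le C$, letting $\eta\to0$ in the two bounds proves (13). □

**Proof of Corollaries 1 and 2.** Condition (G1) holds, and for two players it implies (G3). There is no dominant action, and (G2) follows from the determinants computed below.

Put $c_i=\alpha_i+\beta_i$ and $p_i=\alpha_i/c_i$. If the opponent deviates from $e'$ with probability $y$, then player $i$ loses $\alpha_i-c_iy$ by deviating. This is at most $\alpha_i$, so up to null sets (4) holds exactly when $y\le p_i$. Therefore

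$$A(e')=1+\frac{p_1}{1-p_1}+\frac{p_2}{1-p_2}=\frac{1-p_1p_2}{(1-p_1)(1-p_2)},\qquad\Delta(e')=c_1c_2p_1p_2 .$$

In terms of the deviation probabilities $y_1,y_2$, the replicator field is $y_i(1-y_i)(c_iy_j-\alpha_i)$, where $j\ne i$. So $\Delta(e^\circ)=c_1c_2p_1p_2(1-p_1)(1-p_2)$, while $A(e^\circ)=1$. Thus $w(e')/w(e^\circ)=1-p_1p_2=1-\alpha$. The computation for $e''$ is symmetric. This proves Corollary 1.

At either pure equilibrium, the joint deviation has $\ell(s)<0$. Hence $G_\omega(e')=\alpha_1+\alpha_2$ and $G_\omega(e'')=\beta_1+\beta_2$ for every $\omega$. Theorem 3(b), applied along subsequences, gives Corollary 2. □

**Proof of Theorem 4.** Let $s^J$ be an enclave that minimizes $d_0=\sum_{i\in J}(K_i-1)$. Then $d_0<d$ and $\mu(\mathcal E)\le C\rho^{d_0}$.

With probability at least $c\rho^{d_0}$, a cycle starts with $\sigma^i_{s^i}\ge1-\rho/2$ for all $i\in J$. Until one of these players redraws, each of them has $R^i\le\rho/2$, whatever the others do. By (7) and $\theta=0$, the probability that one of them redraws in a given period is at most $(N+1)\lambda$. The mean length of a cycle is therefore at least $c\rho^{d_0}/\lambda$. We show that the mean time it spends outside $\mathcal E$ is $o(\rho^{d_0}/\lambda)$.

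By Lemma 3, from any starting point, the expected number of steps $m<\zeta$ with $Z_m\notin\mathcal E$ is at most $C$. Put $B=\mathcal N_{2\rho}\setminus\mathcal E$. We claim that, conditionally on the past and on $U_m$,

$$\mathbb P\{Z_m\in B\}\le C\rho\ \mathbb P\{Z_m\notin\mathcal E\}.$$

If the players outside $U_m$ already place $Z_m$ in $\mathcal E$, both sides vanish. Otherwise, $Z_m\in B\cup\mathcal E$ requires some redrawing player to land within $C\rho$ of one of finitely many points, which has probability $O(\rho)$. This proves the claim. So from any starting point, the expected number of visits to $B$ at steps $1\le m<\zeta$ is $O(\rho)$.

Let $m_0=\lceil\log^2(1/\rho)\rceil$. Each of $Z_0,\dots,Z_{m_0}$ is one of $(m_0+1)^N$ uniformly distributed composite profiles. The expected number of visits to $B$ up to step $m_0$ is thus at most $Cm_0^{N+1}\rho^d$. The same observation and Lemma 3 give

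$$\mathbb P\{\zeta>m_0\}\le(m_0+1)^N\mu(\mathcal E)+(1-c)^{\lfloor m_0/(2N)\rfloor}\le Cm_0^N\rho^{d_0}.$$

By the Markov property at step $m_0$,

$$\nu(B)\le Cm_0^{N+1}(\rho^d+\rho^{d_0+1})=o(\rho^{d_0}).$$

Finally, $q\ge\lambda$ on $B$, and $q\ge1/2$ outside $\mathcal N_{2\rho}$. So the mean time spent outside $\mathcal E$ is at most $C+\nu(B)/\lambda=o(\rho^{d_0}/\lambda)$. The theorem follows from (3). □
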